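# Momentum with a Hyperparameter Close to One Can Reduce the Stochastic First-Order Oracle Complexity of Least Squares, While Mini-Batching Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the learning rate is fixed, the stochastic first-order oracle (SFO) complexity of an optimizer can be smallest at a batch size larger than one. We ask which savings remain once the learning rate and the momentum hyperparameter are tuned. We answer this for the asymptotic convergence rate of every consistent least-squares problem. First, we show that the tuned SFO complexities of stochastic gradient descent (SGD) and of the momentum method (Momentum) are nondecreasing in the batch size. Next, we determine both at every batch size, with exact leading constants in the region of perfect scaling. The two formulas differ by a commutator with the Hessian. Finally, we show that, contrary to a common view, Momentum can need far fewer stochastic gradients than SGD inside that region, even at batch size one. The factor saved is at most the dimension $d$ and can be arbitrarily close to $d-1$. We find its largest possible order for each Hessian and show that it requires a hyperparameter close to one.

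## 1 Introduction

### 1.1 Background

The number of steps $K$ needed to train a model depends on the batch size $b$. Experiments [1, 2, 3] show a region of *perfect scaling*, in which the SFO complexity $Kb$ is nearly constant, followed by diminishing returns. Iiduka [4] derived upper bounds for SGD, Momentum, and Adam with fixed hyperparameters. The resulting formula for $Kb$ is convex in $b$ and has an interior minimizer, called the critical batch size.

More is known for interpolating and quadratic losses. Ma, Bassily, and Belkin [5] showed that batch size one is optimal for their bounds on the rate of SGD. The mean-square stability of SGD was expressed as a generalized eigenvalue problem in [6, 7]. For Momentum, upper bounds showing acceleration with large batches were given in [8, 9], and Garg and Dereziński [10] recently gave upper bounds covering every batch size.

For small batches, the evidence has indicated that Momentum does not help. Kidambi et al. [11] constructed least-squares problems on which it gains at most a constant factor over SGD. Equivalences between the two methods hold in a noisy quadratic model [2], for high-dimensional orthogonally invariant data [12, 13], and in small-learning-rate limits [14, 15]. The usual conclusion is that Momentum lengthens the region of perfect scaling but gives no advantage inside it [1, 2]. Acceleration at batch size one has instead been obtained with modified methods [16].

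### 1.2 Motivation

#### 1.2.1 Critical batch size after tuning

The critical batch size in [4] minimizes a bound while the learning rate $\alpha$ and the momentum hyperparameter $\beta$ (written $\beta_1$ there) stay fixed. The experiments in [4] also fix them, and find an interior minimum for Momentum at $b=2^3$. Our first question is whether the *true* SFO complexity of a given problem can decrease with $b$ when $\alpha$ and $\beta$ are tuned for each $b$.

#### 1.2.2 Hyperparameter close to one

In [4], $\beta$ close to one is recommended, although the bound given there for Momentum is no better than the one for SGD. Our second question is how many stochastic gradients such a $\beta$ can save where noise, rather than curvature, limits the speed. Comparing upper bounds cannot settle either question.

### 1.3 Contribution

Table 1 lists our results. Here $K$ is the asymptotic number of steps per unit of $\log(1/\epsilon)$ needed to reach expected loss $\epsilon$. The Hessian $H$ has smallest eigenvalue $\mu$ and condition number $\kappa$, and $\Gamma(W^{s,\tau})$ is the Rayleigh quotient defined in (2.2) and (2.3).

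**Table 1:** Tuned optimizers on an arbitrary consistent least-squares problem

| | SGD | Momentum |
|---|---|---|
| Constant $N$ | $N_{\rm S}=\inf_s\Gamma(W^{s,1})$ | $N_{\rm M}=\inf_{s,\tau}\Gamma(W^{s,\tau})$ |
| Upper bound of $K$ | $N_{\rm S}/b+\kappa/2$ | $N_{\rm M}/b+\sqrt\kappa$ |
| Lower bound of $K$ | $\max\{N_{\rm S}/b,(\kappa-1)/4\}$ | $\max\{N_{\rm M}/b,(\sqrt\kappa-1)/4\}$ |
| Minimizer of $Kb$ | $b=1$ | $b=1$ |
| End of perfect scaling | $b^\star_{\rm S}=N_{\rm S}/\kappa$ | $b^\star_{\rm M}=N_{\rm M}/\sqrt\kappa$ |

#### 1.3.1 Critical batch size

Every run with batch size $b$ is matched, per stochastic gradient, by a run with any smaller batch size. No constant factor is lost, and the data need only have finite fourth moments. Unlike the result in [5], this concerns the exact rate of each problem and includes Momentum.

#### 1.3.2 Advantage of a hyperparameter close to one

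For each $H$, the largest possible value of $N_{\rm S}/N_{\rm M}$ is within absolute constants of a number $\nu(H)\le\min\{d,\sqrt\kappa\}$ that counts well-separated eigenvalues. It can be of order $\sqrt\kappa$, so the full deterministic acceleration can occur at batch size one, however long the region of perfect scaling is. The separation can also be made to hold almost surely. In contrast, $N_{\rm S}=N_{\rm M}$ for Gaussian or axis-aligned data, which explains why such models do not show the effect.

The proofs rest on an exact convergence criterion (Lemma A.2). Its tools are classical: positive operators for mean-square stability [17], summation of the second-moment recursion (see [12, 18] for Momentum), and the Poisson kernel of the Chebyshev polynomials.

## 2 Quadratic Optimization and Optimizers

### 2.1 Quadratic optimization under interpolation

We minimize
$$
f(\theta)=\mathbb E[\ell_\xi(\theta)],\qquad \ell_\xi(\theta)=\tfrac12(\theta-\theta^\star)^\top A_\xi(\theta-\theta^\star)\qquad(\theta\in\mathbb R^d).
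$$
A *consistent least-squares problem* is the case $A_\xi=aa^\top$ for a random row $a$.

We write $\circ$ for the entrywise product of matrices, $\le$ for the entrywise order, and $\preceq$ for the positive semidefinite order. The matrix $1/W$ has entries $1/W_{ij}$.

### 2.2 Optimizers

#### 2.2.1 Conditions

- **(C1)** $A_\xi$ is symmetric and $\mathbb E\|A_\xi\|^2<\infty$.
- **(C2)** $H:=\mathbb E[A_\xi]$ is positive definite. We use coordinates in which $H=\mathrm{diag}(\lambda_i)$, where $\mu=\lambda_1\le\dots\le\lambda_d=L$, and put $\kappa:=L/\mu$.
- **(C3)** $\nabla f_{B_k}$ is the average of $\nabla\ell_\xi$ over $b$ fresh independent samples.

#### 2.2.2 SGD and Momentum

For $\alpha>0$ and $\beta\in[0,1)$, Momentum is
$$
m_k=\beta m_{k-1}+(1-\beta)\nabla f_{B_k}(\theta_k),\qquad \theta_{k+1}=\theta_k-\alpha m_k,\qquad m_{-1}=0.
$$
SGD is the case $\beta=0$.

#### 2.2.3 Performance measure and constants

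Call $t>0$ *admissible* for $(\alpha,\beta,b)$ if
$$
\sum_{k\ge0}e^{k/t}\,\mathbb E[f(\theta_k)]<\infty\quad\text{for every }\theta_0. \tag{2.1}
$$
Let $K(\alpha,\beta,b)\in[0,\infty]$ be the infimum of the admissible $t$. Equivalently, it is $\limsup_{\epsilon\to0}K_\epsilon/\log(1/\epsilon)$, where $K_\epsilon$ is the number of steps after which $\mathbb E[f(\theta_k)]\le\epsilon$ holds whenever $\|\theta_0-\theta^\star\|\le1$. The tuned values are
$$
K_{\rm S}(b):=\inf_\alpha K(\alpha,0,b),\qquad K_{\rm M}(b):=\inf_{\alpha,\beta}K(\alpha,\beta,b).
$$

For symmetric $S$, put
$$
\mathcal C(S):=\mathbb E[(A_\xi-H)S(A_\xi-H)],\qquad Q(S):=\operatorname{tr}(S\,\mathcal C(S)).
$$
For least squares, $Q(S)=\mathbb E[(a^\top Sa)^2]-\operatorname{tr}(HSHS)$. For a symmetric $W$ with positive entries, define
$$
\Gamma(W):=\max_{S=S^\top\ne0}\frac{Q(S)}{\sum_{i,j}W_{ij}S_{ij}^2}. \tag{2.2}
$$
For $s\in(0,\mu)$ and $\tau\in(0,1]$, define
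$$
W^{s,\tau}_{ij}:=2\tau s(\lambda_i+\lambda_j-2s)+\frac{1-\tau}{\tau}(\lambda_i-\lambda_j)^2. \tag{2.3}
$$
With these weights, the denominator in (2.2) is
$$
4\tau s\operatorname{tr}\big(S(H-sI)S\big)+\frac{1-\tau}{\tau}\|HS-SH\|_F^2.
$$
We set $N_{\rm S}:=\inf_s\Gamma(W^{s,1})$ and $N_{\rm M}:=\inf_{s,\tau}\Gamma(W^{s,\tau})$. The entries of $W^{s,\tau}$ increase with $s$ on $(0,\mu/2]$, so both infima may be restricted to $s\ge\mu/2$.

Finally, put $\omega_i:=\lfloor\sqrt{\lambda_i/\mu}\rfloor$ and $o_i:=\lfloor\log_2\omega_i\rfloor$, and define
$$
\nu=\nu(H):=\max_{o\ge0}\#\{\omega_i: o_i=o\}.
$$
This is the largest number of *distinct* integers $\omega_i$ in one dyadic interval. Hence $\nu\le\min\{d,\sqrt\kappa\}$.

## 3 Our Results

The following theorems are proved in Appendix A.

**Theorem 3.1.** *Under (C1)–(C3), the following hold.*

(i) [Minimization of SFO complexity] *For all $\alpha$ and $\beta$, and all batch sizes $b'<b$,*
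$$
\inf_{\alpha'}\,b'K(\alpha',\beta^{b'/b},b')\le bK(\alpha,\beta,b).
$$
*In particular, $bK_{\rm S}(b)$ and $bK_{\rm M}(b)$ are nondecreasing in $b$.*

(ii) [Number of steps] *For every $b$,*
$$
\max\Big\{\frac{N_{\rm S}}b,\frac{\kappa-1}4\Big\}\le K_{\rm S}(b)\le\frac{N_{\rm S}}b+\frac\kappa2,
$$
$$
\max\Big\{\frac{N_{\rm M}}b,\frac{\sqrt\kappa-1}4\Big\}\le K_{\rm M}(b)\le\frac{N_{\rm M}}b+\sqrt\kappa.
$$

(iii) [Upper bound of the saving] *We have*
$$
N_{\rm M}\le N_{\rm S}\le\min\{d,144\nu\}\,N_{\rm M}.
$$
*If $DA_\xi D$ has the same law as $A_\xi$ for every diagonal sign matrix $D$, then $N_{\rm M}=N_{\rm S}$.*

(iv) [Necessity of $\beta$ close to one] *If $bK(\alpha,\beta,b)<N_{\rm S}/2$, then*
$$
1-\beta<\frac{(\kappa+2)b}{2N_{\rm M}}.
$$

**Theorem 3.2.**

(i) [Saving for each Hessian] *For every $H\succ0$ and $B>0$, there is a consistent least-squares problem with a finite training set and Hessian $H$ such that $N_{\rm M}\ge B$ and $N_{\rm S}\ge(\nu/120)N_{\rm M}$.*

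(ii) [Saving in each dimension] *For every $d\ge2$ and $\delta>0$, there is a $d\times d$ matrix $H$ for which* (i) *holds with $d-1-\delta$ in place of $\nu/120$.*

(iii) [Almost sure saving] *Let $\nu(H)\ge2$. For every sufficiently large $n$, there are a consistent least-squares problem with bounded rows and Hessian $H\otimes I_n$, and a number $t$ proportional to $n$, with the following properties at batch size one.*

- *For some $(\alpha,\beta)$ and every $\theta_0$, Momentum almost surely satisfies $f(\theta_k)\le e^{-k/t}$ for all large $k$.*
- *For every $\alpha$ and almost every $\theta_0$, SGD almost surely satisfies $f(\theta_k)\ge e^{-120k/(\nu t)}$ for all large $k$.*

### 3.1 Critical batch size

By Theorem 3.1(i), any decrease of $Kb$ with $b$ on these problems comes from imperfect tuning. The replacement of $\beta$ by $\beta^{b'/b}$ keeps the memory of Momentum fixed when it is measured in samples. This rule has been proposed for model averaging [19] and for Adam's second moment [20]. Here it never worsens the rate per sample, provided that $\alpha$ is adjusted as in the proof.

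The critical batch size keeps its meaning as the end of perfect scaling. By Theorem 3.1(ii), $N\le Kb\le2N$ for $b\le b^\star$, with $N$ and $b^\star$ as in Table 1. If $\kappa\ge2$, then $Kb$ is of order $Nb/b^\star$ for $b\ge b^\star$. When $N_{\rm M}>0$,
$$
\frac{N_{\rm S}}{N_{\rm M}}\cdot\frac{b^\star_{\rm M}}{b^\star_{\rm S}}=\sqrt\kappa.
$$
Thus the acceleration factor $\sqrt\kappa$ is divided between fewer samples and a larger critical batch size. For Gaussian data, all of it goes to the batch size. Section 4.2 gives data for which all but a constant factor goes to the samples.

### 3.2 Advantage of a hyperparameter close to one

In Theorem 3.2(i), $H$ is fixed before $B$. Taking $B$ large therefore puts any prescribed range of batch sizes inside the region of perfect scaling for both optimizers. On that range, $K_{\rm S}(b)/K_{\rm M}(b)$ is as close to $N_{\rm S}/N_{\rm M}$ as desired. By Theorem 3.1(iv), a saving of more than a factor of two forces $\beta\to1$ as $B\to\infty$. It cannot be seen in a limit that keeps $\beta$ fixed.

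The following picture is only an explanation and is not used in the proofs. Suppose that the noise is proportional to the error along a direction $v$ and also pushes along $v$. Under SGD, a perturbation decays roughly along $v$, so it keeps generating new noise. With $\beta$ close to one, its eigencomponents oscillate at frequencies proportional to $\sqrt{\lambda_i}$. They fall out of phase, and little of the perturbation stays along $v$. This decorrelation of lightly damped modes is familiar in random vibration theory [21]. In (2.3), it appears as the commutator term.

## 4 Examples

These examples are analytical. We report no experiments.

### 4.1 Data on which Momentum saves little

Centered Gaussian rows, and rows that always lie on a coordinate axis, have the symmetry in Theorem 3.1(iii). Hence $N_{\rm M}=N_{\rm S}$. For standard Gaussian rows, $Q(S)=(\operatorname{tr}S)^2+\|S\|_F^2$, and both constants equal $d+1$.

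Suppose next that $d\ge2$ and $\|a\|\le R$. Then $Q(S)\le R^2\operatorname{tr}(SHS)$, and $s=\mu/2$ gives $N_{\rm S}\le R^2/\mu$. Taking $S=I$ in (2.2) gives $N_{\rm M}\ge(\operatorname{tr}H-L)/(4\mu)$. Therefore
$$
\frac{N_{\rm S}}{N_{\rm M}}\le\frac{4R^2}{\operatorname{tr}H-L}.
$$
Unless one eigenvalue dominates the trace, a large saving thus requires rows of very different lengths.

### 4.2 Data with one long row

Let $J\subset\{1,\dots,d\}$ be nonempty, let $v:=|J|^{-1/2}\sum_{i\in J}e_i$, and let $p\in(0,1/2]$. Define
$$
a=\begin{cases}
\sqrt{\dfrac{\mu}{2p}}\;v&\text{with probability }p,\\[2mm]
\sqrt{\dfrac{d}{1-p}}\,\Big(H-\dfrac\mu2vv^\top\Big)^{1/2}e_i&\text{with probability }\dfrac{1-p}d\quad(i=1,\dots,d).
\end{cases} \tag{4.1}
$$
Then $\mathbb E[aa^\top]=H$. For $p=1/(1+ld)$, this is uniform sampling from one long row and $l$ copies of each of the other rows. These data prove Theorem 3.2.

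For $H=\mathrm{diag}(1,4,9,\dots,d^2)$, we have $\nu\ge d/3=\sqrt\kappa/3$, so the saving is of order $\sqrt\kappa$. The effect already occurs in dimension three. For $H=\mathrm{diag}(\mu,1,2)$ and $J=\{2,3\}$, letting $p\to0$ and then $\mu\to0$ in (A.6) gives a limiting saving of at least
$$
\frac{1/2+1/4+2/3}{1/2+1/4}=\frac{17}9.
$$

## 5 Conclusion and Future Work

On every consistent least-squares problem, batch size one minimizes the tuned SFO complexity of both SGD and Momentum. A hyperparameter close to one can nevertheless reduce that complexity in the region of perfect scaling, and the largest possible reduction has order $\nu(H)$.

Our results concern constant hyperparameters, quadratic losses under interpolation, and the limit $\epsilon\to0$. They extend to a fixed preconditioner $P\succ0$ on replacing $A_\xi$ by $P^{-1/2}A_\xi P^{-1/2}$. They do not cover Adam, whose preconditioner depends on the batch size. Whether the interior minimum observed for Adam in [4] survives tuning is left open.

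## References

[1] C. J. Shallue et al. Measuring the effects of data parallelism on neural network training. arXiv:1811.03600.

[2] G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. arXiv:1907.04164.

[3] S. McCandlish et al. An empirical model of large-batch training. arXiv:1812.06162.

[4] H. Iiduka. Critical bach size minimizes stochastic first-order oracle complexity of deep learning optimizer using hyperparameters close to one. arXiv:2208.09814.

[5] S. Ma, R. Bassily, M. Belkin. The power of interpolation. arXiv:1712.06559.

[6] A. Défossez, F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. AISTATS, 2015.

[7] R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.

[8] R. Bollapragada, T. Chen, R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.

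[9] R. Pan, Y. Liu, X. Wang, T. Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. arXiv:2312.14567.

[10] S. Garg, M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.

[11] R. Kidambi, P. Netrapalli, P. Jain, S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR, 2018.

[12] C. Paquette, E. Paquette. Dynamics of stochastic momentum methods on large-scale, quadratic models. NeurIPS, 2021.

[13] K. Lee, A. Cheng, E. Paquette, C. Paquette. Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions. NeurIPS, 2022.

[14] K. Yuan, B. Ying, A. H. Sayed. On the influence of momentum acceleration on online learning. JMLR, 2016.

[15] R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li. The marginal value of momentum for small learning rate SGD. ICLR, 2024.

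[16] P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.

[17] T. Damm. *Rational Matrix Equations in Stochastic Control.* Springer, 2004.

[18] M. Velikanov, D. Kuznedelev, D. Yarotsky. A view of mini-batch SGD via generating functions. ICLR, 2023.

[19] D. Busbridge et al. How to scale your EMA. NeurIPS, 2023.

[20] M. Marek et al. Small batch size training for language models. arXiv:2507.07101.

[21] A. Der Kiureghian. A response spectrum method for random vibration analysis of MDF systems. Earthquake Engineering & Structural Dynamics, 1981.

[22] J. S. Vandergraft. Spectral properties of matrices which have invariant cones. SIAM Journal on Applied Mathematics, 1968.

## A Appendix

### A.1 Lemmas

We use the Perron–Frobenius theorem for cones [22] in the following form. If a linear map on the real symmetric matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a positive semidefinite eigenvector.

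For a symmetric $G$ with nonnegative entries, let $\sqrt G$ be its entrywise square root, and define
$$
\mathcal T_G(S):=G\circ\mathcal C(S),\qquad \Lambda(G):=\max\{Q(\sqrt G\circ S):S=S^\top,\ \|S\|_F\le1\}.
$$
Then $\Lambda$ is positively homogeneous and $\Gamma(W)=\Lambda(1/W)$.

**Lemma A.1.** *Let $G$ and $G'$ be symmetric with nonnegative entries.*

(a) *If $G\le G'$, then $\Lambda(G)\le\Lambda(G')$.*

(b) *If $G\succeq0$, then $\Lambda(G)$ is the spectral radius of $\mathcal T_G$ and is an eigenvalue with a positive semidefinite eigenvector.*

(c) *If $0\preceq G\preceq G'$, then $\Lambda(G)\le\Lambda(G')$.*

*Proof.* (a) We can write $\sqrt G\circ S=\sqrt{G'}\circ S'$ with $|S'_{ij}|\le|S_{ij}|$.

(b) Let $\mathcal D(S):=\sqrt G\circ S$. The map $\mathcal T_G=\mathcal D^2\mathcal C$ has the same eigenvalues as the self-adjoint map $\mathcal{DCD}$, whose quadratic form is $Q(\sqrt G\circ S)$. By the Schur product theorem, $\mathcal T_G$ preserves positive semidefiniteness. The Perron–Frobenius theorem gives the claim.

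(c) By induction, $0\preceq\mathcal T_G^k(I)\preceq\mathcal T_{G'}^k(I)$. With respect to the spectral norm, the operator norm of $\mathcal T_G^k$ is $\|\mathcal T_G^k(I)\|$, and likewise for $G'$. Apply Gelfand's formula and (b). ∎

Given $(\alpha,\beta)$ and $t>0$, put
$$
\eta:=\alpha(1-\beta),\quad u:=\frac1{2t},\quad w:=\log\frac1\beta-2u,\quad s:=\frac{(1-e^{-u})(1-e^{-u-w})}{\eta}, \tag{A.1}
$$
where $w=\infty$ if $\beta=0$. Conversely, any $u>0$, $w\in(0,\infty]$, and $s>0$ determine $(\alpha,\beta,t)$. For such a triple, write $\tilde\lambda_i:=\lambda_i-s$ and define $V=V(u,w,s)$ by
$$
V_{ij}:=s(\tilde\lambda_i+\tilde\lambda_j)\int_u^{u+w}\frac{dz}{4\sinh^2(z/2)}-\tilde\lambda_i\tilde\lambda_j\tanh\frac w2+\frac{(\lambda_i-\lambda_j)^2}{2\sinh w}. \tag{A.2}
$$

**Lemma A.2.** *The number $t$ is admissible for $(\alpha,\beta,b)$ if and only if*
$$
w>0,\qquad V_{ii}>0\ \text{ for all }i,\qquad \Gamma(V)<b.
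$$
*The first two conditions imply that $0<s<\mu$ and that all entries of $V$ are positive.*

*Proof.* Let $r:=e^{-u}$, $q:=\beta/r^2=e^{-w}$, and $y_k:=r^{-k}(\theta_k-\theta^\star)$, with $\theta_{-1}:=\theta_0$. Admissibility means that $\sum_k\mathbb E\|y_k\|^2<\infty$ for every $y_0$. Let $\Xi_k$ be the average of $A_\xi-H$ over the $k$-th batch. Then
$$
y_{k+1}=Py_k-qy_{k-1}-\frac\eta r\,\Xi_ky_k,\qquad y_{-1}=ry_0,
$$
where $P=\mathrm{diag}(c_i)$ and, since $\eta s=(1-r)(1-qr)$,
$$
c_i=\frac{1+\beta-\eta\lambda_i}r=1+q-\frac{\eta\tilde\lambda_i}r.
$$

*Step 1: the mean.* The $i$-th coordinate of $\bar y_k:=\mathbb E[y_k]$ evolves by
$$
M_i=\begin{pmatrix}c_i&-q\\1&0\end{pmatrix},
$$
starting from a multiple of $(1,r)^\top$. This vector is not an eigenvector of $M_i$, because $\eta\lambda_i\ne0$. Hence it and its image span $\mathbb R^2$. Thus $\sum_k\|\bar y_k\|^2<\infty$ for all $y_0$ if and only if every $M_i$ has spectral radius below one, that is,
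$$
q<1\quad\text{and}\quad|c_i|<1+q\ \text{ for all }i. \tag{A.3}
$$

For $q<1$, the integral in (A.2) equals $r(1-q)/((1-r)(1-qr))$. Substitution gives
$$
\frac{\eta^2}{r^2}V_{ij}=\frac{1-q}{1+q}\big\{(1+q)^2-c_ic_j\big\}+\frac{q}{1-q^2}(c_i-c_j)^2. \tag{A.4}
$$
So (A.3) is equivalent to the first two conditions of the lemma. It implies $V_{ij}>0$, $s>0$, and $\tilde\lambda_i>0$. Assume (A.3) from now on.

*Step 2: the kernel.* Define diagonal matrices by $U_{-1}=0$, $U_0=I$, and $U_{k+1}=PU_k-qU_{k-1}$. They decay geometrically. Fix $i,j$, let $h_k$ and $h'_k$ be the $i$-th and $j$-th diagonal entries of $U_k$, and put
$$
g:=\sum_{k\ge0}h_kh'_k,\qquad g_+:=\sum_{k\ge0}h_{k+1}h'_k,\qquad g_-:=\sum_{k\ge0}h_kh'_{k+1}.
$$
The recursion yields
$$
g_+=c_ig-qg_-,\qquad g_-=c_jg-qg_+,\qquad g=1+(c_ic_j+q^2)g-qc_ig_+-qc_jg_-.
$$
Eliminating $g_\pm$ shows that $1/g$ is the right-hand side of (A.4). Therefore $1/V$ is a Gram matrix, and
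$$
\frac{\eta^2}{r^2}\sum_{k\ge0}U_kSU_k=(1/V)\circ S.
$$
By Lemma A.1(b), $\mathcal T:=b^{-1}\mathcal T_{1/V}$ has spectral radius $\Gamma(V)/b$.

*Step 3: the second moment.* We have
$$
y_k=\bar y_k-\frac\eta r\sum_{l<k}U_{k-1-l}\,\Xi_ly_l,
$$
and the vectors $\Xi_ly_l$ are square-integrable martingale differences. Let $Y_k$ and $\bar Y_k$ be the sums of $\mathbb E[y_ky_k^\top]$ and $\bar y_k\bar y_k^\top$ over the starting points $y_0=e_1,\dots,e_d$. By linearity in $y_0$, admissibility is equivalent to convergence of $\sum_kY_k$. Orthogonality gives
$$
Y_k=\bar Y_k+\frac{\eta^2}{r^2b}\sum_{l<k}U_{k-1-l}\,\mathcal C(Y_l)\,U_{k-1-l}.
$$
The sum $\bar Y:=\sum_k\bar Y_k$ is finite, and $\bar Y\succeq I$.

If $Y:=\sum_kY_k$ is finite, then $Y=\bar Y+\mathcal T(Y)$. Hence $Y\succeq I$ and $\mathcal T(Y)\preceq(1-1/\|Y\|)Y$, so the spectral radius of $\mathcal T$ is below one.

Conversely, each partial sum $Z$ of $\sum_kY_k$ satisfies $Z\preceq\bar Y+\mathcal T(Z)$. If the spectral radius is below one, iteration gives $Z\preceq\sum_l\mathcal T^l(\bar Y)$, which is finite. ∎

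**Lemma A.3.** *Let $u=1/(2t)>0$, $w\in(0,\infty]$, and $s\in(0,\mu)$. Put $\tau:=w/(u+w)$, with $\tau=1$ if $w=\infty$. Then:*

(a) *$V(u,w,s)\le\gamma V(\gamma u,\gamma w,s)$ for all $\gamma\in(0,1)$.*

(b) *$V(u,w,s)\le tW^{s,\tau}$.*

(c) *$V_{ij}\ge tW^{s,\tau}_{ij}-\chi L(\tilde\lambda_i+\tilde\lambda_j)$, where $\chi=w/4$ if $w<\infty$ and $\chi=1/2$ if $w=\infty$.*

*Proof.* All $\tilde\lambda_i$ are positive, so we may compare the three coefficients in (A.2) separately.

(a) Since $\sinh(\gamma z)\le\gamma\sinh z$,
$$
\gamma\int_{\gamma u}^{\gamma(u+w)}\frac{dz}{4\sinh^2(z/2)}=\int_u^{u+w}\frac{\gamma^2\,dz}{4\sinh^2(\gamma z/2)}\ge\int_u^{u+w}\frac{dz}{4\sinh^2(z/2)}.
$$
Likewise $\gamma/\sinh(\gamma w)\ge1/\sinh w$. Also $\gamma\tanh(\gamma w/2)\le\tanh(w/2)$.

(b) We have
$$
tW^{s,\tau}_{ij}=s(\tilde\lambda_i+\tilde\lambda_j)\int_u^{u+w}\frac{dz}{z^2}+\frac{(\lambda_i-\lambda_j)^2}{2w}.
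$$
Now use $\sinh z\ge z$.

(c) Let $w<\infty$. From $\sinh z\le ze^{z^2/6}$, we obtain
$$
\frac1{4\sinh^2(z/2)}\ge\frac1{z^2}-\frac1{12},\qquad\frac1{2\sinh w}\ge\frac1{2w}-\frac w{12}.
$$
Together with $\tanh(w/2)\le w/2$, these give
$$
\begin{aligned}
tW^{s,\tau}_{ij}-V_{ij}&\le\frac{ws}{12}(\tilde\lambda_i+\tilde\lambda_j)+\frac w2\tilde\lambda_i\tilde\lambda_j+\frac w{12}(\tilde\lambda_i-\tilde\lambda_j)^2\\
&\le\frac w4\big\{s(\tilde\lambda_i+\tilde\lambda_j)+\tilde\lambda_i^2+\tilde\lambda_j^2\big\}\le\frac{wL}4(\tilde\lambda_i+\tilde\lambda_j).
\end{aligned}
$$
If $w=\infty$, the integral in (A.2) is $1/(e^u-1)\ge1/u-1/2$. The claim then follows from $\tilde\lambda_i\tilde\lambda_j\le(L-s)(\tilde\lambda_i+\tilde\lambda_j)/2$. ∎

### A.2 Proof of Theorem 3.1

**(i)** Let $t$ be admissible for $(\alpha,\beta,b)$, let $(u,w,s)$ be given by (A.1), and put $\gamma:=b'/b$. The triple $(\gamma u,\gamma w,s)$ determines parameters $(\alpha',\beta^\gamma,t/\gamma)$. By Lemma A.3(a), its matrix $V'$ satisfies $V'\ge V/\gamma$. Thus $V'$ has positive entries and $\Gamma(V')\le\gamma\Gamma(V)<b'$. By Lemma A.2, $t/\gamma$ is admissible for $(\alpha',\beta^\gamma,b')$. Since $b't/\gamma=bt$, taking the infimum over $t$ proves the claim.

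**(ii)** *Lower bounds.* Let $t$ be admissible. Lemmas A.2 and A.3(b) give
$$
bt>\Gamma(W^{s,\tau}),\qquad\tau=\frac w{u+w}. \tag{A.5}
$$
Hence $bt>N_{\rm M}$, and $bt>N_{\rm S}$ if $\beta=0$.

Condition (A.3) gives $s<\mu$ and $L-s<2r(1+q)/\eta$. Therefore
$$
\kappa<\frac Ls<\frac{(1+r)(1+qr)}{(1-r)(1-qr)}.
$$
Since $(1+r)/(1-r)=\coth(u/2)\le1+4t$, we obtain $\kappa<(1+4t)^2$. If $\beta=0$, we obtain $\kappa<1+4t$.

*Upper bound for SGD.* Fix $s\in[\mu/2,\mu)$ and $t>\Gamma(W^{s,1})/b+\kappa/2$, and take $w=\infty$. Since $2s\ge\mu$, Lemma A.3(c) gives $V\ge(t-\kappa/2)W^{s,1}$. By Lemma A.2, $t$ is admissible. Take the infimum over $t$ and $s$.

*Upper bound for Momentum.* Fix $s\in[\mu/2,\mu)$, $\tau\in(0,1]$, and $t>\Gamma(W^{s,\tau})/b+\sqrt\kappa$. Put
$$
\delta:=u\sqrt\kappa<\frac12,\qquad\tau':=(1-\delta)\tau,\qquad w:=\frac{u\tau'}{1-\tau'}\le\frac\tau{\sqrt\kappa}.
$$
Then $w/(u+w)=\tau'$ and $W^{s,\tau'}\ge(1-\delta)W^{s,\tau}$. Moreover,
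$$
\frac{wL}4(\tilde\lambda_i+\tilde\lambda_j)\le\frac{\sqrt\kappa}4W_{ij}^{s,\tau}.
$$
Since $t\delta=\sqrt\kappa/2$, Lemma A.3(c) gives $V\ge(t-\sqrt\kappa)W^{s,\tau}$. By Lemma A.2, $t$ is admissible. Take the infimum over $t$, $s$, and $\tau$.

**(iii)** The inequality $N_{\rm M}\le N_{\rm S}$ holds by definition.

*The factor $d$.* The Cauchy matrix $G:=1/W^{s,1}$ is positive semidefinite. Its diagonal part $G_0$ therefore satisfies $G\preceq dG_0$. Also $G_0\le1/W^{s,\tau}$ for every $\tau$. Lemma A.1 gives
$$
\Gamma(W^{s,1})\le d\Lambda(G_0)\le d\,\Gamma(W^{s,\tau}).
$$

*The symmetric case.* Here $\mathcal T_G(DSD)=D\mathcal T_G(S)D$ for every sign matrix $D$. Let $S\succeq0$ be the eigenvector from Lemma A.1(b). Averaging $DSD$ over all $D$ gives a nonzero diagonal eigenvector, which attains the maximum in $\Gamma(W^{s,1})$. Using it as a test matrix gives $\Gamma(W^{s,\tau})\ge\Gamma(W^{s,1})/\tau$. Thus $N_{\rm M}=N_{\rm S}$.

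*The factor $144\nu$.* Put $\overline W_{ij}:=2\mu(\lambda_i+\lambda_j)+(\lambda_i-\lambda_j)^2/2$. We first show that $\Gamma(\overline W)\le2N_{\rm M}$.

If $t$ is admissible for $(\alpha,\beta,1)$, then so is $2t$. The parameters (A.1) of $2t$ are $u'=u/2$ and $w'=w+u>u$, so $\tau'\ge2/3$ and $W^{s',\tau'}\le\overline W$. By (A.5), $2t>\Gamma(\overline W)$. Together with (ii), this gives
$$
\Gamma(\overline W)\le2N_{\rm M}+2\sqrt\kappa.
$$
Apply this inequality to $H+c(A_\xi-H)$, which also satisfies (C1) and (C2). Both $\Gamma(\overline W)$ and $N_{\rm M}$ are multiplied by $c^2$, while $\kappa$ is unchanged. Letting $c\to\infty$ gives $\Gamma(\overline W)\le2N_{\rm M}$.

Now define the positive semidefinite matrices
$$
E_{ij}:=\min\{4^{-o_i},4^{-o_j}\},\qquad F_{ij}:=4^{-o_i}\,\mathbf 1[\omega_i=\omega_j].
$$
Since $W^{\mu/2,1}_{ij}\ge\mu\max\{\lambda_i,\lambda_j\}$, we have $1/W^{\mu/2,1}\le E/\mu^2$.

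If $\omega_i=\omega_j$, then $\lambda_i,\lambda_j<4^{o_i+1}\mu$ and $|\sqrt{\lambda_i}-\sqrt{\lambda_j}|<\sqrt\mu$. Hence $\overline W_{ij}\le24\mu^24^{o_i}$, which shows that $F/(24\mu^2)\le1/\overline W$.

For $x\in\mathbb R^d$, put $z_o:=2^{-o}\sum_{i:o_i=o}x_i$. Then
$$
x^\top Ex=\sum_{o,o'}2^{-|o-o'|}z_oz_{o'}\le3\sum_oz_o^2\le3\nu\,x^\top Fx.
$$
The last step is the Cauchy–Schwarz inequality over the at most $\nu$ values of $\omega_i$ for each $o$. Lemma A.1 now gives
$$
N_{\rm S}\le\frac{\Lambda(E)}{\mu^2}\le\frac{3\nu\Lambda(F)}{\mu^2}\le72\nu\,\Gamma(\overline W)\le144\nu N_{\rm M}.
$$

**(iv)** Choose an admissible $t$ with $bt<N_{\rm S}/2$, and put $s_*:=\max\{s,\mu/2\}$. We have
$$
(\lambda_i-\lambda_j)^2\le L(\lambda_i+\lambda_j-2s_*)\le\kappa W^{s_*,1}_{ij}.
$$
Hence $W^{s,\tau}\le(1+\kappa u/w)W^{s_*,1}$. By (A.5), $N_{\rm S}<bt(1+\kappa u/w)$, which forces $w<\kappa u$. Since $bt>N_{\rm M}\ge N_{\rm S}/d>0$,
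$$
1-\beta\le\log\frac1\beta=2u+w<\frac{\kappa+2}{2t}<\frac{(\kappa+2)b}{2N_{\rm M}}.\qquad∎
$$

### A.3 Proof of Theorem 3.2

We use the data (4.1). Put $Q^+(S):=\mathbb E[(a^\top Sa)^2]\ge Q(S)$, and define $\Gamma^+$ and $N^+_{\rm M}$ with $Q^+$ in place of $Q$.

As $p\to0$, both $(4p/\mu^2)Q(S)$ and $(4p/\mu^2)Q^+(S)$ converge to $(v^\top Sv)^2$, uniformly for $\|S\|_F\le1$. By the Cauchy–Schwarz inequality,
$$
\max_{S}\frac{(v^\top Sv)^2}{\sum_{i,j}W_{ij}S_{ij}^2}=\sum_{i,j}\frac{v_i^2v_j^2}{W_{ij}}.
$$
Since $W_{ij}^{s,1}\le2\mu(\lambda_i+\lambda_j)$ for all $s$, it follows that
$$
\begin{aligned}
\liminf_{p\to0}\frac{4p}{\mu^2}N_{\rm S}&\ge Z_{\rm S}:=\frac1{|J|^2}\sum_{i,j\in J}\frac1{2\mu(\lambda_i+\lambda_j)},\\
\limsup_{p\to0}\frac{4p}{\mu^2}N^+_{\rm M}&\le Z_{\rm M}:=\inf_{s,\tau}\frac1{|J|^2}\sum_{i,j\in J}\frac1{W_{ij}^{s,\tau}}.
\end{aligned} \tag{A.6}
$$
Also $N^+_{\rm M}\ge N_{\rm M}\ge N_{\rm S}/d\to\infty$. For (i) and (ii), it therefore suffices to bound $Z_{\rm S}/Z_{\rm M}$ from below and to take $p=1/(1+ld)$ with $l$ large.

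**(i)** Let $J$ consist of $\nu$ indices with a common value $o_i=o$ and distinct $\omega_i$. Put $\lambda_0:=4^o\mu$. Then $\lambda_0\le\lambda_i<4\lambda_0$ on $J$, so $Z_{\rm S}\ge1/(16\mu\lambda_0)$. For $i,j\in J$,
$$
W_{ij}^{\mu/2,\,1/2}\ge\mu\lambda_0\Big\{\frac12+4\big(|\omega_i-\omega_j|-1\big)_+^2\Big\}.
$$
For each $i$, at most three indices $j$ satisfy $|\omega_i-\omega_j|\le1$. Hence
$$
Z_{\rm M}\le\frac1{\nu\mu\lambda_0}\Big(6+2\sum_{k\ge1}\frac1{4k^2}\Big)\le\frac7{\nu\mu\lambda_0}.
$$
Thus $Z_{\rm S}/Z_{\rm M}\ge\nu/112>\nu/120$.

**(ii)** Choose distinct $\lambda_2,\dots,\lambda_d\in[1,1+\delta']$ and $J=\{2,\dots,d\}$. Then $\mu Z_{\rm S}\ge1/(4(1+\delta'))$.

Fix $\tau<1$, take $s=\tau\mu$, and let $\mu\to0$. For $i,j\in J$, we have $\mu/W_{ij}^{s,\tau}\to0$ if $i\ne j$, and $\mu/W_{ii}^{s,\tau}\to1/(4\tau^2\lambda_i)$. Therefore
$$
\liminf_{\mu\to0}\frac{Z_{\rm S}}{Z_{\rm M}}\ge\frac{\tau^2(d-1)}{1+\delta'}.
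$$
This exceeds $d-1-\delta$ if $\delta'$ and $1-\tau$ are small.

**(iii)** Take $J$ as in (i). Since $\nu\ge2$, we have $o\ge1$, and so $1\notin J$. Put $N_*:=\mu^2Z_{\rm S}/(4p)$. By (A.6) and (i), we can fix $p$ such that $N^+_{\rm M}\le115N_*/\nu$.

Let $z$ have the law (4.1), and let $g$ be independent of $z$ and uniform on the unit sphere of $\mathbb R^n$. We use the rows $\sqrt n\,z\otimes g$, whose Hessian is $H\otimes I_n$. Put $t:=116nN_*/\nu$.

*Momentum.* Divide a symmetric $dn\times dn$ matrix $S$ into $n\times n$ blocks $S^{ij}$, and put $(S_g)_{ij}:=g^\top S^{ij}g$. Then
$$
\mathbb E[(S_g)_{ij}^2]\le\mathbb E\|S^{ij}g\|^2=\|S^{ij}\|_F^2/n.
$$
For any $d\times d$ weight matrix $W$, the form $Q$ of the new problem therefore satisfies
$$
Q(S)\le n^2\,\mathbb E[Q^+(S_g)]\le n\,\Gamma^+(W)\sum_{i,j}W_{ij}\|S^{ij}\|_F^2.
$$
By Theorem 3.1(ii), $K_{\rm M}(1)\le nN^+_{\rm M}+\sqrt\kappa<t$ for large $n$. Hence (2.1) holds for some $(\alpha,\beta)$, and $e^{k/t}f(\theta_k)\to0$ almost surely.

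*SGD.* View $\theta_k-\theta^\star$ as a $d\times n$ matrix $X_k$, and put $\zeta:=\alpha n$. One step is
$$
X^+=X(I-gg^\top)+(I-\zeta zz^\top)Xgg^\top.
$$
If $\zeta\ge\zeta_{\max}:=2/\min\|z\|^2$, then $\|X_k\|_F$ never decreases, and the claim follows. Assume that $\zeta<\zeta_{\max}$.

Each value of $z$ is supported either in $J$ or on one coordinate outside $J$. Hence, for $\mathcal I=J$ and for $\mathcal I=\{1\}$, the rows of $X$ indexed by $\mathcal I$ follow the same recursion with $z$ restricted to $\mathcal I$. Both blocks of $X_0$ are nonzero for almost every $\theta_0$. Restrict $X$, $z$, and $H$ to $\mathcal I$, and put
$$
\mathcal L(S):=-\zeta(HS+SH)+\zeta^2\,\mathbb E[(z^\top Sz)zz^\top].
$$

We choose $\mathcal I$ and $S\succ0$ so that $\mathcal L(S)\succeq-S/N_*$.

- If $\zeta\le1/(2\mu N_*)$, take $\mathcal I=\{1\}$ and $S=1$.
- Otherwise, take $\mathcal I=J$ and $S_{ij}=v_iv_j/(\lambda_i+\lambda_j)$. This Cauchy matrix is positive definite because the $\lambda_i$ with $i\in J$ are distinct. It satisfies $HS+SH=vv^\top$ and $v^\top Sv=2\mu Z_{\rm S}$. Keeping only the long row in the expectation gives $\mathcal L(S)\succeq\zeta(2\mu N_*\zeta-1)vv^\top\succeq0$.

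Let $\Phi(X):=\operatorname{tr}(X^\top SX)$, and put
$$
\Delta:=\frac{\Phi(X^+)}{\Phi(X)}-1,\qquad\psi:=\frac{g^\top X^\top SXg}{\Phi(X)}.
$$
With $h:=Xg$,
$$
\Phi(X^+)=\Phi(X)-h^\top Sh+h^\top(I-\zeta zz^\top)S(I-\zeta zz^\top)h.
$$
It follows that
$$
\mathbb E[\Delta\mid X]=\frac{\operatorname{tr}(X^\top\mathcal L(S)X)}{n\Phi(X)}\ge-\frac1{nN_*},\qquad-\psi\le\Delta\le C\psi,
$$
where $C\ge1$ does not depend on $n$, $X$, or $\zeta<\zeta_{\max}$.

Given $X$, the variable $\psi$ is a convex combination of squared coordinates of $g$ in an orthonormal basis. Each of these has the law $\mathrm{Beta}(1/2,(n-1)/2)$. For $n\ge6$, we thus have $\psi<1$ almost surely, so $\Phi$ stays positive. Jensen's inequality also gives
$$
\mathbb E\Big[\frac{\psi^2}{1-\psi}\,\Big|\,X\Big]\le\frac3{n(n-3)},\qquad\mathbb E\Big[\frac{\psi^2}{(1-\psi)^2}\,\Big|\,X\Big]\le\frac3{(n-3)(n-5)}.
$$
From $\log(1+\Delta)\ge\Delta-\Delta^2/(1+\Delta)$, we obtain
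$$
\mathbb E[\log(1+\Delta)\mid X]\ge-\frac1{nN_*}-\frac{3C^2}{n(n-3)}.
$$
Moreover, $|\log(1+\Delta)|\le C\psi/(1-\psi)$, so the increments of $\log\Phi(X_k)$ have bounded second moments. The strong law for martingale differences yields, almost surely,
$$
\liminf_{k\to\infty}\frac{\log\Phi(X_k)}k\ge-\frac1{nN_*}-\frac{3C^2}{n(n-3)}>-\frac{120}{\nu t}.
$$
The last inequality holds for all large $n$, uniformly in $\alpha$, because $1/(nN_*)=116/(\nu t)$. Since $f(\theta_k)$ is at least a positive constant times $\Phi(X_k)$, the proof is complete. ∎
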